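# A Short Proof of the Equalization Theorem for Semi-Counter Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ingber and Feder showed that the worst-case log-loss redundancy of a semi-counter predictor, relative to the constant predictors, is minimized by the unique probability assignment that gives all minimal circles the same redundancy. We give a short, self-contained proof. An adversary argument shows that an equalizing assignment beats every other assignment, and a positive eigenvector of an explicit matrix provides one. The optimal redundancy is the logarithm of the corresponding eigenvalue. As in the original proof, no transition may pass over the middle state, and we show that this condition cannot be dropped. Symmetry of the machine and monotonicity of its transition lengths are not needed.

## I. Introduction

A finite state machine (FSM) predicts each bit of a binary sequence by a probability attached to its current state. Once the transitions are fixed, these probabilities should be chosen to minimize the worst-case redundancy. Ingber and Feder [1] solved this problem for machines called *semi-counters*. Their main result, Theorem 3 of [1], says that the best choice makes all minimal circles equally redundant.

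The proof in [1] has three stages. Convexity and the behavior at the boundary give a minimizer. A perturbation of the probabilities, in two passes along the machine, shows that a minimizer equalizes the circles. Finally, the equalizing assignment is asserted to be unique, without proof.

We reverse the logic: we write down an equalizing assignment and compare it directly with any competitor. In each state the competitor gives one of the two bits no more probability than we do, and an adversary can always supply that bit. This one observation gives optimality and both uniqueness statements, with no perturbation argument. The construction also gives a formula for the optimum, which [1] does not.

The other results of [1] on counters and lower bounds are proved along the way. Theorems 1–4 are numbered as in [1].

## II. Definitions and previous work

### A. Basic definitions

A machine *structure* consists of states $1,\dots,K$, an initial state from which all states can be reached, and a transition function $\gamma(i,b)$, $b\in\{0,1\}$. It is *strongly connected* if every state can be reached from every other.

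An *assignment* is a vector $p\in(0,1)^K$. In state $i$ it gives the next bit the probabilities $p(i,1)=p_i$ and $p(i,0)=1-p_i$. The values $0$ and $1$ are excluded because they incur infinite loss on some input.

Let $X$ be a path of $|X|$ transitions $(i,b)$, which reads $n_1$ ones and $n_0$ zeros. Write $r(X)=n_1/|X|$, and let $p(X)$ be the product of $p(i,b)$ along $X$. The best constant predictor gives these bits the probability

$$\mathrm{ML}(X)=\max_{0\le\theta\le1}\theta^{n_1}(1-\theta)^{n_0}=2^{-|X|\,h(r(X))},$$

where $h$ is the binary entropy. Logarithms are to base 2. The redundancy of $p$ on $X$ and its *worst-case redundancy* are

$$R_X(p)=\frac1{|X|}\log\frac{\mathrm{ML}(X)}{p(X)},\qquad R(p)=\lim_{n\to\infty}\max_{|X|=n}R_X(p), \tag{1}$$

where the maximum is over paths from the initial state.

*Definition 1:* A *minimal circle* is a closed path that visits no state twice, apart from returning to its start. An assignment is *equalizing* if it has the same redundancy on all minimal circles.

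### B. Known results - finite-state universal predictors

The reduction to minimal circles is due to Rajwan and Feder [2], [3]. We include the usual proof.

*Theorem 1:* For every structure and assignment, $R(p)=\max_C R_C(p)$, where $C$ ranges over the minimal circles.

*Proof:* Call the maximum $R^*$. It is nonnegative, since the all-zero input leads into a minimal circle with $\mathrm{ML}=1$. Cut minimal circles $C_1,\dots,C_m$ out of a path $X$, one at a time, until fewer than $K$ transitions remain. Choosing $\theta$ separately for each piece can only increase the likelihood, so $\mathrm{ML}(X)\le\prod_j\mathrm{ML}(C_j)$. With $\varepsilon=\min_{i,b}p(i,b)$ we obtain

$$\frac{\mathrm{ML}(X)}{p(X)}\le\varepsilon^{-K}\prod_j\frac{\mathrm{ML}(C_j)}{p(C_j)}\le\varepsilon^{-K}2^{|X|R^*}.$$

Conversely, a path that walks to a maximizing circle and then keeps going around it has redundancy tending to $R^*$. ■

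Meron and Feder [4] obtained lower bounds from *threshold sequences*, which supply a 1 exactly when the current prediction is below a fixed threshold. Lemma 1 below adapts their idea: the threshold depends on the state, and ties are broken so as to force a strict inequality.

The only earlier proof of Theorem 3 known to us is the one in [1]. The closest other result is that of Dar and Feder [5] for square loss, who optimize a related class of machines by a monotone state-by-state recursion.

### C. Known results - normalization and nonnegative matrices

For a fixed block length, Shtarkov [6] minimizes the worst-case redundancy by normalizing the maximum likelihood, which equalizes the redundancy over all words. Our assignment is a stationary analogue of his.

Turning edge weights into transition probabilities by means of a positive eigenvector is the classical construction of Shannon [7] and Parry [8]. We prove that the eigenvector exists by Wielandt's argument [9]. Merhav [10] has recently used the spectral radius of a different matrix to state a Kraft inequality for finite-state encoders. What we add is the choice of weights for semi-counters and its combination with Lemma 1.

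## III. Finding the optimal probabilities

### A. The saturated counter

The saturated counter has $\gamma(i,0)=\max(i-1,1)$ and $\gamma(i,1)=\min(i+1,K)$. Its minimal circles are the loops at the two ends and the circles $i\to i+1\to i$. Their redundancies are, respectively,

$$\log\frac1{1-p_1},\qquad\log\frac1{p_K},\qquad\frac12\log\frac1{4p_i(1-p_{i+1})}.$$

This case previews the telescoping used for semi-counters, but nothing later depends on it.

*Theorem 2:* The infimum of $R(p)$ over all saturated counters and all assignments is $\log\frac54$.

*Proof:* The lower bound follows [1]. If $R(p)<\log\frac54$, then $p_1<\frac15$, $p_K>\frac45$, and $p_i(1-p_{i+1})>\frac4{25}$ for all $i<K$. The last inequality shows that $p_i<\frac15$ implies $p_{i+1}<\frac15$. Hence $p_K<\frac15$, a contradiction.

For the upper bound take $K=2M-1$ and $u_i=1+4^{i-M}$, so that $5u_i=4u_{i-1}+u_{i+1}$. For $1\le i\le M$ set

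$$p_i=\frac{u_{i+1}}{5u_i},\qquad\text{so that}\qquad 1-p_i=\frac{4u_{i-1}}{5u_i}.$$

Then $p_M=\frac12$, and we complete the assignment by $p_{K+1-i}=1-p_i$. Every product $p_i(1-p_{i+1})$ equals $\frac4{25}$, so every two-state circle has redundancy $\log\frac54$. Each loop has redundancy

$$\log\frac{5u_1}{4u_0}\le\log\tfrac54+\log(1+3\cdot4^{-M}).$$

Let $M\to\infty$. ■

### B. The semi-counter

*Definition 2:* A *semi-counter* is a structure with a distinguished *middle* state $M$ and two kinds of transitions.

- *Steps* lead away from the middle: $\gamma(i,0)=\max(i-1,1)$ for $i\le M$, and $\gamma(i,1)=\min(i+1,K)$ for $i\ge M$.
- *Jumps* lead toward the middle without passing it: $\gamma(i,1)=i+\delta_i\le M$ for $i<M$, and $\gamma(i,0)=i-\delta_i\ge M$ for $i>M$. The lengths $\delta_i$ are positive integers.

In [1] the machine is also symmetric about $M$, and $\delta_1\ge\dots\ge\delta_{M-1}=1$. We use neither property. The condition that jumps do not pass $M$ is implicit in [1]; see the remark after the proof.

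A semi-counter is strongly connected, because jumps lead from every state to $M$ and steps lead from $M$ to every state.

Give each transition $(i,b)$ a weight $w(i,b)$. A step has weight $1$, and a jump of length $d$ has weight

$$c_d=\frac{d^d}{(d+1)^{d+1}}.$$

This is the maximum likelihood of a word consisting of one bit followed by $d$ copies of the opposite bit. Let $A$ be the $K\times K$ matrix whose entry $A_{ij}$ is the total weight of the transitions from $i$ to $j$.

*Theorem 3:* Every semi-counter, in the sense of Definition 2, has exactly one equalizing assignment $p$, and $R(p')>R(p)$ for every assignment $p'\ne p$. Explicitly, there are $\lambda>0$ and a strictly positive vector $v$ with $Av=\lambda v$, and

$$p(i,b)=\frac{w(i,b)\,v_{\gamma(i,b)}}{\lambda\,v_i},\qquad R(p)=\log\lambda. \tag{2}$$

*Proof:* We first compare two assignments, in a lemma that holds for any structure.

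*Lemma 1:* For any assignments $p$ and $p'$, some minimal circle $C$ has $R_C(p')\ge R_C(p)$. If the structure is strongly connected and $p'\neq p$, then some minimal circle has $R_C(p')>R_C(p)$.

*Proof:* The two probabilities at a state sum to one, so in each state $i$ we can choose a bit $b_i$ with $p'(i,b_i)\le p(i,b_i)$. Supply $b_i$ whenever the machine is in state $i$. The machine eventually goes around a minimal circle $C$, and $p'(C)\le p(C)$. This is the first claim.

For the second, let $S$ be the nonempty set of states where $p'_i\ne p_i$. On $S$ the inequality for $b_i$ is strict. Outside $S$ either bit is allowed, so let $b_i$ be the first bit of a shortest path from $i$ to $S$. Then $C$ meets $S$, since otherwise the distance to $S$ would decrease at every transition of $C$. Hence $p'(C)<p(C)$. ■

Suppose $p$ is equalizing and $p'\ne p$. By Lemma 1 and Theorem 1, some minimal circle $C$ satisfies

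$$R(p')\ge R_C(p')>R_C(p)=R(p).$$

So an equalizing assignment is the unique minimizer of $R$, and in particular there is at most one. It remains to show that (2) defines one, which takes three short arguments.

*The weights.* Write $w(C)$ for the product of the weights along a minimal circle $C$. We claim that

$$w(C)=\mathrm{ML}(C). \tag{3}$$

A circle of length one is a step at an end state, and both sides equal $1$. A longer minimal circle cannot have states on both sides of $M$, since it would then visit $M$ twice. After reflecting the machine if necessary, it lies in $\{1,\dots,M\}$. It leaves its lowest state $i$ by the jump to $i+\delta_i$. In this range the machine descends only by unit steps, so $C$ must contain all the steps $i+\delta_i\to\dots\to i+1\to i$. These steps and the jump already form a circle, so they are all of $C$. Thus $C$ reads $10^{\delta_i}$, and both sides of (3) equal $c_{\delta_i}$.

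*The eigenvector.* By compactness there is a largest $\lambda\ge0$ such that $Av\ge\lambda v$, entrywise, for some probability vector $v$. By strong connectivity, all entries of $B=(I+A)^K$ are positive. If $Av\ne\lambda v$, then $A(Bv)-\lambda Bv=B(Av-\lambda v)$ is strictly positive, so $Bv$, once normalized, admits a larger $\lambda$. Hence $Av=\lambda v$. The identity $(1+\lambda)^Kv=Bv$ shows that $v$ is strictly positive, and then $\lambda>0$ because $A\ne0$.

*Equalization.* Row $i$ of $Av=\lambda v$ says that the positive numbers $p(i,0)$ and $p(i,1)$ in (2) sum to one, so (2) is an assignment. Around a minimal circle the factors $v$ cancel, and (3) gives

$$p(C)=\lambda^{-|C|}\,w(C)=\lambda^{-|C|}\,\mathrm{ML}(C).$$

Therefore $R_C(p)=\log\lambda$ for every minimal circle $C$. ■

For a symmetric semi-counter, the mirror image of the optimal assignment is also optimal. Uniqueness then gives $p_{K+1-i}=1-p_i$ and $p_M=\frac12$, so this symmetry need not be assumed.

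*Remark:* The definition in [1] does not explicitly forbid a jump over $M$. The proof there presupposes that none occurs, since it takes the circle starting at $i<M$ to be $i\to i+\delta_i\to\dots\to i+1\to i$, reading $10^{\delta_i}$.

Without this condition the theorem is false. Take $K=5$, $M=3$, $\delta_1=\delta_5=3$ and $\delta_2=\delta_4=1$. The two minimal circles

$$1\to4\to3\to2\to1,\qquad5\to2\to3\to4\to5$$

together use the same eight transitions as the three minimal circles

$$1\to4\to5\to2\to1,\qquad2\to3\to2,\qquad3\to4\to3.$$

If all five had the same redundancy, the products of $\mathrm{ML}$ over the two families would agree. These products are $(27/256)^2$ and $\frac1{16}\cdot\frac14\cdot\frac14$, so no equalizing assignment exists.

Finally, taking $p$ constant in Lemma 1 recovers the threshold-sequence bound of [1]. Let $D(\cdot\|\cdot)$ denote binary relative entropy.

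*Theorem 4:* Let $0\le r_1<r_2\le1$, and suppose that a structure has no minimal circle with $r_1<r(C)<r_2$. Then every assignment $p'$ satisfies

$$R(p')\ge D(r_1\|x),\qquad\text{where}\quad x=\Big(1+2^{\frac{h(r_2)-h(r_1)}{r_2-r_1}}\Big)^{-1}.$$

*Proof:* Apply Lemma 1 with $p_i=x$ for all $i$. It gives a minimal circle with $R(p')\ge R_C(p)=D(r(C)\|x)$. The function

$$r\mapsto D(r\|x)=-h(r)+r\log\frac{1-x}{x}-\log(1-x)$$

is convex, and by the choice of $x$ it takes the same value at $r_1$ and $r_2$. It is therefore at least that value outside $(r_1,r_2)$. ■

*Corollary 1:* On a semi-counter whose jumps have length at most $q$, every assignment $p'$ satisfies

$$R(p')\ge\max\Big\{\log(1+c_q),\ \log\frac{1753}{1728}\Big\}.$$

*Proof:* By the proof of (3), each $r(C)$ is $0$, $1$, $\frac1{d+1}$ or $\frac d{d+1}$, with $1\le d\le q$. Apply Theorem 4 to the interval $(0,\frac1{q+1})$, where $x=\frac{c_q}{1+c_q}$, and to the interval $(\frac13,\frac12)$, where $x=\frac{729}{1753}$. ■

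## IV. Further research

Apart from strong connectivity, the proof of Theorem 3 uses the semi-counter structure only through (3). It therefore applies to every strongly connected structure with positive weights satisfying (3). Conversely, an equalizing assignment $p$ yields such weights, namely $w(i,b)=2^{R(p)}p(i,b)$. So a strongly connected structure has an equalizing assignment exactly when the equations (3), which are linear in $\log w$, have a solution.

By Corollary 1, vanishing redundancy requires structures richer than semi-counters. It would be interesting to know whether it can be reached by structures for which (3) is solvable. We have not addressed the problem, raised in [1], of finding the best structure with a given number of states.
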